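# A Short Proof of Local Superlinear Convergence for Multiple Secant Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

Schnabel [1983] extended the PSB, DFP, and BFGS updates to several secant equations and showed that the resulting methods converge locally and q-superlinearly. His theorem assumes a Lipschitz derivative that is symmetric and nonsingular at the solution, and positive definite there for DFP and BFGS. The secant equations must be compatible with symmetry, well conditioned, and accurate to the order of the recent errors, and their directions must span the latest step. We give a short, self-contained proof of the full theorem that treats the three updates together. In suitable coordinates they differ in only one diagonal block. A bound on this block gives one inequality, and one induction then gives both linear and superlinear convergence. The convergence proof uses no inverse updates, oblique projections, or determinants.

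## 1. Introduction

A quasi-Newton method for $F(x)=0$, where $F:\mathbb R^n\to\mathbb R^n$, takes the steps

$$x_{k+1}=x_k+s_k,\qquad H_ks_k=-F(x_k).\tag{1.1}$$

In unconstrained minimization $F$ is a gradient and $H_k$ is kept symmetric. A multiple secant method replaces the current matrix $H$ by a matrix $H_+$ with $H_+S=Y$, where $S,Y\in\mathbb R^{n\times p}$ and $S$ has full column rank.

Schnabel [1983] gave three such updates for the case in which $H$ and $Y^TS$ are symmetric. With $R=Y-HS$, his generalized PSB and DFP updates are

$$H_+=H+RV^T+VR^T-V(R^TS)V^T,\qquad 
V=\begin{cases}S(S^TS)^{-1}&\text{(PSB)},\\ Y(Y^TS)^{-1}&\text{(DFP)},\end{cases}\tag{1.2}$$

and his generalized BFGS update is

$$H_+=H+Y(Y^TS)^{-1}Y^T-HS(S^THS)^{-1}S^TH.\tag{1.3}$$

His main result, Theorems 3.4 and 3.5 of that report, concerns a root $x_*$ where $F'(x_*)$ is symmetric and nonsingular, and positive definite for DFP and BFGS. Under the smoothness, accuracy, and conditioning assumptions listed in Section 2, the iterates converge q-linearly from any $x_0$ and symmetric $H_0$ close enough to $x_*$ and $F'(x_*)$. They converge q-superlinearly if each $s_k$ lies in the range of $S_k$.

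Schnabel proves the PSB case from two quoted theorems: an extension of the bounded deterioration theorem of Broyden, Dennis, and Moré [1973], and the criterion of Dennis and Moré [1974]. He outlines a second argument for DFP, using oblique projections, and appeals to duality for BFGS.

Other techniques have been developed for related results. Martínez [1990] gives a general theory of least change updates based on projections in varying norms. Byrd and Nocedal [1989] analyze BFGS through the function $\operatorname{tr}H-\log\det H$; An [2026] has a compact recent version, and Lee and Sun [2025] use traces and determinants for a perturbed multiple secant BFGS method. The trace and determinant technique can handle a poor initial matrix, which ours cannot. It requires positive definite matrices, however, and so does not cover the PSB case.

The work closest to ours is the analysis of block BFGS by Gao and Goldfarb [2018], which follows Griewank and Toint [1982]. They scale the Hessian at the solution to the identity and orthonormalize the columns of $S$, as we do. They then introduce an auxiliary update with exact data, show that it does not increase the Frobenius error, and compare it with the actual update, for both the matrix and its inverse.

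Our proof rests on the following observation. When the range of $S$ is spanned by the first $p$ coordinate vectors, symmetry and $H_+S=Y$ determine everything in $H_+$ except its lower right block. PSB leaves this block alone, and DFP changes it by the order of the error in the data. BFGS also changes it by a term quadratic in the off-diagonal error of $H$. By symmetry, the update removes that off-diagonal error *twice*. One copy pays for the quadratic term, and the other is what superlinear convergence requires.

A single estimate therefore serves for all three updates, with no auxiliary update and no formula for $H_+^{-1}$ or $\det H_+$. The estimate has no multiplicative deterioration factor, so it telescopes, and no general convergence theorem need be quoted.

Section 2 derives convergence from this estimate, with Broyden's update as motivation. Section 3.1 gives the block form of the symmetric updates, and Section 3.2 notes that Schnabel's existence and least change theorems can be read from it. Section 3.3 proves the estimate and the main result, Theorem 3.4. Section 3.4 applies it to secant equations built from past gradients. Sections 3.2 and 3.4 are not needed for the main proof.

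## 2. A convergence argument for nonlinear equations

In this section we state the assumptions and show, in Theorem 2.1, that one inequality for the update is enough for convergence.

We write $\|\cdot\|$ for the Euclidean vector norm and its induced matrix norm, and $\|\cdot\|_F$ for the Frobenius norm. For $S$ of full column rank, let $S^\dagger=(S^TS)^{-1}S^T$ and $K(S)=\|S\|\,\|S^\dagger\|$. Thus $SS^\dagger$ is the orthogonal projection onto the range of $S$. Fix an integer $q\ge0$ and put

$$e_k=\|x_k-x_*\|,\qquad \mu_k=\max\{e_i:\ \max(0,k-q)\le i\le k+1\}.$$

The following assumptions are Schnabel's.

**(A1)** $F$ is continuously differentiable on the ball $\Omega=\{x:\|x-x_*\|<\eta\}$, and $F'$ has Lipschitz constant $\gamma$ there. Also $F(x_*)=0$, and $J=F'(x_*)$ is nonsingular.

**(A2)** The data $S_k,Y_k\in\mathbb R^{n\times p_k}$ used to update $H_k$ satisfy $\operatorname{rank}S_k=p_k\ge1$ and

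$$\|Y_k-JS_k\|_F\le c_1\|S_k\|\mu_k,\qquad K(S_k)\le c_2,$$

with constants $c_1,c_2$ independent of $k$.

We need (A2) only while $x_0,\dots,x_{k+1}$ lie in $\Omega$. If the iteration is stopped on reaching $x_*$, all statements refer to the steps actually taken.

For a single update, define

$$d=\|H-J\|_F,\qquad t=\|(H-J)SS^\dagger\|_F,\qquad \omega=\|(Y-JS)S^\dagger\|_F,\tag{2.1}$$

and $d_+=\|H_+-J\|_F$. Here $d$ is the error in $H$, $t$ is its part along the secant directions, and $\omega$ is the error in the data. A subscript $k$ denotes the value at iteration $k$. By (A2),

$$\omega_k\le\kappa\mu_k,\qquad \kappa=c_1c_2.\tag{2.2}$$

As motivation, consider the generalized Broyden update $H_+=H+(Y-HS)S^\dagger$. It satisfies

$$H_+-J=(H-J)(I-SS^\dagger)+(Y-JS)S^\dagger .$$

The rows of the first term are orthogonal to those of the second, so

$$d_+^2=d^2-t^2+\omega^2.\tag{2.3}$$

A weaker relation suffices.

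**Theorem 2.1.** Assume (A1) and (A2). Let $\mathcal H$ be the set of all $n\times n$ matrices or the set of symmetric ones. Suppose that whenever $H_k\in\mathcal H$ and $d_k,\omega_k\le1/5$, the matrix $H_{k+1}$ is defined, belongs to $\mathcal H$, and satisfies

$$d_{k+1}^2\le d_k^2-t_k^2+7\omega_k.\tag{2.4}$$

Then for every $r\in(0,1)$ there are $\varepsilon,\delta>0$ such that the following hold whenever $e_0\le\varepsilon$, $H_0\in\mathcal H$, and $\|H_0-J\|\le\delta$.

(i) The iteration (1.1) is well defined, $\{H_k\}$ and $\{H_k^{-1}\}$ are bounded, and $e_{k+1}\le re_k$ for all $k$.

(ii) If $s_k\in\operatorname{range}S_k$ for all $k$, then $e_{k+1}\le r_ke_k$ with $\sum_k r_k^2\le r^2$. In particular, convergence is q-superlinear.

*Proof:* We may assume $r\le1/2$. Let $\beta=\|J^{-1}\|$ and $\rho=\min\{1/5,\ r/(4\beta)\}$. Choose $\varepsilon,\delta>0$ with

$$\varepsilon<\eta,\qquad \gamma\varepsilon\le\rho,\qquad n\delta^2+7\kappa(q+2)\varepsilon\le\rho^2.$$

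The last condition implies $\kappa\varepsilon\le1/5$.

Consider first one step with $e_k\le\varepsilon$ and $d_k\le\rho$. Since $\beta d_k\le1/2$, the matrix $H_k$ is nonsingular and $\|H_k^{-1}\|\le2\beta$. By (1.1),

$$J(x_{k+1}-x_*)=-(H_k-J)s_k-\big[F(x_k)-J(x_k-x_*)\big].\tag{2.5}$$

The bracket has norm at most $\gamma e_k^2/2$, by (A1). Let $\tau_k=\|(H_k-J)s_k\|/\|s_k\|$, with $\tau_k=0$ if $s_k=0$. Then

$$e_{k+1}\le\beta\tau_k(e_{k+1}+e_k)+\beta\gamma e_k^2/2 .$$

Since $\tau_k\le\rho$ and $\beta\rho\le1/2$, this gives

$$e_{k+1}\le r_ke_k,\qquad r_k:=\beta(2\tau_k+\gamma e_k)\le3\beta\rho\le r.\tag{2.6}$$

We now show by induction on $k$ that $x_j$ and $H_j\in\mathcal H$ are defined and $e_j\le2^{-j}\varepsilon$ for $j\le k$, and that

$$d_k^2+\sum_{j<k}t_j^2\le n\delta^2+7\kappa\sum_{j<k}\mu_j.\tag{2.7}$$

This is true for $k=0$. Suppose it is true for $k$. For $j<k$ we have $\mu_j\le\varepsilon\min\{1,2^{q-j}\}$, so $\sum_{j<k}\mu_j\le(q+2)\varepsilon$ and the right side of (2.7) is at most $\rho^2$. Hence $d_k\le\rho$, and (2.6) gives $e_{k+1}\le e_k/2$. Then $\omega_k\le\kappa\mu_k\le\kappa\varepsilon\le1/5$, and (2.4) extends (2.7) to $k+1$. This completes the induction and proves (i).

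If $s_k\in\operatorname{range}S_k$, then $s_k=S_kS_k^\dagger s_k$, so $\tau_k\le t_k$. By (2.7), $\sum t_k^2\le\rho^2$. The triangle inequality in $\ell^2$ now gives

$$\Big(\sum r_k^2\Big)^{1/2}\le2\beta\rho+\beta\gamma\sum e_k\le4\beta\rho\le r,$$

which proves (ii). ■

This argument combines the induction of Broyden, Dennis, and Moré [1973] with the identity (2.5), which underlies the Dennis–Moré criterion. Keeping the terms $t_j^2$ in the induction makes a second pass through the matrix estimates unnecessary. By (2.3), the theorem applies to the generalized Broyden update, which recovers Theorem 2.5 of Schnabel [1983].

In case (ii), the inequality of arithmetic and geometric means also gives

$$e_k\le\big(r/\sqrt k\big)^k e_0\qquad(k\ge1).$$

For a single secant equation, rates of this form and this way of extracting them are found in Rodomanov and Nesterov [2022], Jin and Mokhtari [2023], and Lin, Ye, and Zhang [2021].

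One point about the hypotheses needs comment. Schnabel's Theorems 2.5 and 3.4 print the bound on the number of past errors in $\mu_k$ as $\max\{k,q\}$. His proofs, and his Theorem 2.3, use $\min\{k,q\}$, as we do. The printed bound must be a misprint, because it lets $\mu_k$ include $e_0$ forever.

**Example 2.1.** Let $n=1$, $F(x)=x$, $x_0>0$, $H_0=1+x_0$, $S_k=s_k$, and $Y_k=(1+x_0)s_k$. Then $|Y_k-JS_k|=|S_k|e_0$. Every secant update keeps $H_k=1+x_0$, so $e_{k+1}/e_k=x_0/(1+x_0)$ for all $k$. Convergence is only linear, however small $x_0$ is.

## 3. Symmetric updates for unconstrained optimization

It remains to establish (2.4) for the updates (1.2) and (1.3). We do this by choosing coordinates in which the updates can be compared directly.

### 3.1. Block form of the symmetric updates

Let $H$ and $Y^TS$ be symmetric. Each of the three updates, when defined, is symmetric and satisfies $H_+S=Y$. For (1.2) this holds because $R^TS$ is symmetric and $V^TS=I$. For (1.3) it is immediate.

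For nonsingular $T\in\mathbb R^{n\times n}$ and $G\in\mathbb R^{p\times p}$, consider the substitution

$$(H,\ J,\ S,\ Y)\ \longmapsto\ (T^THT,\ T^TJT,\ T^{-1}SG,\ T^TYG).\tag{3.1}$$

It sends $HS$ to $T^THSG$ and $R$ to $T^TRG$. It multiplies $Y^TS$, $S^THS$, and $R^TS$ by $G^T$ on the left and $G$ on the right. The factors $G$ therefore cancel in the DFP and BFGS formulas, and $H_+$ becomes $T^TH_+T$.

If $T$ is orthogonal, the same cancellation occurs for PSB. In that case $S^\dagger$ becomes $G^{-1}S^\dagger T$, so $d$, $t$, $\omega$, and $d_+$ are unchanged.

By a QR factorization of $S$, we can choose an orthogonal $T$ and a nonsingular $G$ that bring the data to the form

$$S=\begin{bmatrix}I\\0\end{bmatrix},\qquad Y=\begin{bmatrix}M\\N\end{bmatrix},\qquad H=\begin{bmatrix}A&B^T\\B&C\end{bmatrix}.\tag{3.2}$$

Here $Y^TS=M^T$. If $p=n$, the blocks $N,B,C$ are empty.

**Lemma 3.1.** Let the data have the form (3.2), with $H$ and $M$ symmetric. Each of the three updates, when defined, is

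$$H_+=\begin{bmatrix}M&N^T\\N&C_+\end{bmatrix},\tag{3.3}$$

where

$$C_+-C=\begin{cases}0&\text{(PSB)},\\ (N-B)U^T+U(N-B)^T-U(M-A)U^T,\quad U=NM^{-1}&\text{(DFP)},\\ NM^{-1}N^T-BA^{-1}B^T&\text{(BFGS)}.\end{cases}\tag{3.4}$$

*Proof:* Symmetry and $H_+S=Y$ give (3.3). The lower blocks of $HS$ and $R$ are $B$ and $N-B$. The lower block of $V$ is $0$ for PSB and $U$ for DFP. Since $S^THS=A$ and $R^TS=M-A$, the lower right blocks of (1.2) and (1.3) give (3.4). ■

### 3.2. Existence and least change properties

The block form also yields Theorems 3.1 and 3.2 of Schnabel [1983], which we record in passing. Part (a) is a standard matrix completion argument; see Khatri and Mitra [1976] for Hermitian and semidefinite solutions of general linear matrix equations.

**Corollary 3.2.** Let $S,Y\in\mathbb R^{n\times p}$, with $\operatorname{rank}S=p$.

(a) The equation $XS=Y$ has a symmetric solution exactly when $Y^TS$ is symmetric. It has a symmetric positive definite solution exactly when $Y^TS$ is symmetric positive definite.

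(b) If $H$ and $Y^TS$ are symmetric, the PSB update uniquely minimizes $\|X-H\|_F$ over the symmetric solutions.

(c) Suppose that $H$ and $Y^TS$ are symmetric positive definite, and that $W$ is nonsingular with $W^TWS=Y$. Over the symmetric positive definite solutions, the DFP update uniquely minimizes $\|W^{-T}(X-H)W^{-1}\|_F$, and the BFGS update uniquely minimizes $\|W(X^{-1}-H^{-1})W^T\|_F$.

*Proof:* Pass to (3.2), transforming $X$ like $H$. The equation $XS=Y$ prescribes the first block column of $X$. Symmetric solutions therefore exist exactly when $M$ is symmetric, and they are the matrices (3.3) with arbitrary symmetric $C_+$. Such a matrix is positive definite exactly when $M$ and $C_+-NM^{-1}N^T$ are. This proves (a). The solution nearest to $H$ has $C_+=C$, which proves (b).

For (c), first apply (3.1) with $T=W^{-1}$ and $G=I$. This removes the weights and makes $Y=S$, so that $M=I$ and $N=0$ in (3.2). The feasible matrices are $\operatorname{diag}(I,C_+)$ with $C_+$ positive definite. The first objective is least exactly when $C_+=C$. The second is least exactly when $C_+^{-1}$ is the lower right block of $H^{-1}$, that is, when $C_+=C-BA^{-1}B^T$. Both choices are positive definite and agree with (3.4). ■

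### 3.3. Superlinear convergence of the symmetric methods

Lemma 3.3 is the only estimate we need for the updates. Theorem 3.4 follows from it by a change of variables.

**Lemma 3.3.** Let $H$, $J$, and $Y^TS$ be symmetric, and let $S$ have full column rank. For DFP and BFGS, assume also that $J=I$. If $d,\omega\le1/5$, then the update is defined and

$$d_+^2\le d^2-t^2+7\omega.$$

*Proof:* We may assume (3.2). Then $\omega=\|Y-JS\|_F$, and $t$ is the Frobenius norm of the first block column of $H-J$. Let $b$ be the common Frobenius norm of the two off-diagonal blocks of $H-J$, and let $c$ be that of its lower right block. Thus

$$d^2=t^2+b^2+c^2.\tag{3.5}$$

We claim that the update is defined and

$$\|C_+-C\|_F\le2b^2+3\omega.\tag{3.6}$$

For PSB there is nothing to prove. In the other cases $J=I$, so $\|N\|_F\le\omega$, $\|B\|_F=b$, and $M$ and $A$ lie within $1/5$ of $I$. Hence $M$ and $A$ are positive definite, with inverses of norm at most $2$. Also $\|U\|_F\le2\omega$, and each of $\|U\|$, $\|N-B\|$, $\|M-A\|$ is at most $1/2$. Each of the three DFP terms in (3.4) therefore has Frobenius norm at most $\omega$. The two BFGS terms have Frobenius norms at most $2\omega^2$ and $2b^2$. This proves (3.6).

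The first block column of $H_+-J$ is $Y-JS$. By symmetry, the three blocks of $H_+-J$ other than the lower right one have total Frobenius norm at most $2\omega$. With (3.6), this gives

$$d_+\le c+2b^2+5\omega.$$

Since $b,c\le1/5$, we have $4(c+b^2)\le1$. Hence, by (3.5),

$$(c+2b^2)^2=c^2+4(c+b^2)b^2\le c^2+b^2=d^2-t^2.$$

Consequently

$$d_+^2\le d^2-t^2+10d\omega+25\omega^2\le d^2-t^2+7\omega.\qquad ■$$

**Theorem 3.4.** (Schnabel [1983], Theorems 3.4 and 3.5.) Assume (A1) and (A2), and let $J$ and every $Y_k^TS_k$ be symmetric. Generate $\{x_k\}$ and $\{H_k\}$ by (1.1) and the generalized PSB, DFP, or BFGS update. For DFP and BFGS, assume that $J$ is positive definite.

Then for every $r\in(0,1)$ there are $\varepsilon,\delta>0$ such that the following hold whenever $\|x_0-x_*\|\le\varepsilon$, $H_0$ is symmetric, and $\|H_0-J\|\le\delta$.

(i) The iteration is well defined, $\{H_k\}$ and $\{H_k^{-1}\}$ are bounded, and $e_{k+1}\le re_k$ for all $k$.

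(ii) If $s_k\in\operatorname{range}S_k$ for all $k$, then convergence is q-superlinear. More precisely, $e_{k+1}\le r_ke_k$ with $\sum r_k^2\le r^2$.

*Proof:* For PSB, and for DFP and BFGS with $J=I$, Lemma 3.3 verifies the hypothesis of Theorem 2.1.

For DFP and BFGS with general positive definite $J$, put $T=J^{-1/2}$, $\hat x=T^{-1}x$, and $\hat F(\hat x)=TF(T\hat x)$. Transform the matrices by (3.1) with $G=I$. The result is the same method applied to $\hat F$, whose derivative at the root is $I$. Since

$$\hat S_k=T^{-1}S_k,\qquad \hat Y_k-\hat S_k=T(Y_k-JS_k),\qquad K(\hat S_k)\le K(T)K(S_k),$$

assumptions (A1) and (A2) hold with new constants. A bound $\hat e_{k+1}\le\hat r_k\hat e_k$ implies $e_{k+1}\le K(T)\hat r_ke_k$. It therefore suffices to apply the case $J=I$ with $r/K(T)$ in place of $r$ and transform back. ■

For DFP and BFGS, the proof keeps $d_k,\omega_k\le1/5$ in the scaled variables, so $H_k$ and $Y_k^TS_k$ remain positive definite. The two updates also satisfy the same bound in the same norm. By convexity of that norm, Theorem 3.4 holds for any convex combination of them, with weights that may change at every iteration. For one secant equation, convergence for this class is in Griewank and Toint [1982].

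### 3.4. Secant equations formed from past gradients

Gradient differences do not usually make $Y^TS$ symmetric. The correction below is the first of those proposed in Section 3.5 of Schnabel [1983], and the verification is essentially his. We include it so that the convergence proof for a concrete algorithm is complete.

At iteration $k$, choose a set of indices $l$ between $\max(0,k-q)$ and $k$ that includes $k$. Let $S_k$ have the columns $x_{k+1}-x_l$, and let $Y_k^0$ have the corresponding columns $F(x_{k+1})-F(x_l)$. The indices are to be chosen so that $S_k$ has full column rank and $K(S_k)\le c_2$, for a fixed $c_2\ge1$. The single index $k$ qualifies unless $F(x_k)=0$, in which case we stop. Let $L_k$ be the strictly lower triangular part of $S_k^TY_k^0-(Y_k^0)^TS_k$, and set

$$Y_k=Y_k^0+(L_kS_k^\dagger)^T.\tag{3.7}$$

**Corollary 3.5.** Assume (A1), with $J$ symmetric, and positive definite for DFP and BFGS. With the data just described, each of the three methods is locally q-superlinearly convergent in the sense of Theorem 3.4.

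*Proof:* Drop the subscript $k$. The matrix $Y^TS=(Y^0)^TS+L$ is symmetric, because $L-L^T=S^TY^0-(Y^0)^TS$.

Put $D=Y^0-JS$. While the iterates lie in $\Omega$, integrating $F'-J$ along the segments from $x_l$ to $x_{k+1}$ gives

$$\|D\|_F\le\gamma\mu\|S\|_F\le\sqrt n\,\gamma\mu\|S\|.$$

Since $J$ is symmetric, $L-L^T=S^TD-D^TS$, and so $\|L\|_F\le2\|S\|\,\|D\|_F$. By (3.7),

$$\|Y-JS\|_F\le(1+2c_2)\|D\|_F.$$

Thus (A2) holds with $c_1=(1+2c_2)\sqrt n\,\gamma$. Finally, $s_k$ is a column of $S_k$, so Theorem 3.4(ii) applies. ■
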